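# Nonparametric Personalized Pricing without Local Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that personalizes prices has to learn how the optimal price depends on the customer's covariate. For a scalar covariate, Chen and Gallego (2021) obtain regret $O(T^{3/5}\log^2T)$ over $T$ periods, provided that the optimal price is Lipschitz in the covariate and the revenue is smooth and locally concave in the price. We determine how much of this guarantee survives without local concavity. The minimax regret becomes
$$T^{3/5}\exp\big((\log T)^{1/3+o(1)}\big).$$
Thus the exponent $3/5$ can be retained, but no power of $\log T$ can take the place of $\log^2T$. The lower bound hides the optimal price curve among decoy curves of all lengths. The upper bound improves on the rate $T^{2/3}$ of existing policies and holds for every covariate distribution. When the revenue is only Lipschitz in the price, the same result holds with $2/3$ in place of $3/5$.

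## 1. Introduction

In personalized pricing, a firm observes a covariate of each arriving customer, posts a price, and sees whether the customer buys. A firm that does not trust a parametric demand model faces two challenges.

The first is that the optimal price varies across customers. Chen and Gallego (2021) show that with $d$ covariates this costs regret of order $T^{(2+d)/(4+d)}$, up to a factor $\log^2T$. They assume *local concavity*: the revenue falls at least quadratically as the price moves away from the optimum. A poor price then indicates where the better ones are. For $d=1$ their rate is $T^{3/5}$.

The second is that the revenue may have many peaks, so that the firm has to search the whole price range. With a smooth revenue and no covariates, this also costs $T^{3/5}$ (Wang, Chen and Simchi-Levi, 2021).

In this paper we study the two challenges together, for a scalar covariate. Searching all prices separately for each customer segment gives regret $T^{2/3}$. On the other hand, the optimal price is Lipschitz, so a good price found for one segment can be passed to its neighbors. One might hope that this restores the bound of Chen and Gallego up to logarithms.

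Our main contribution is a lower bound showing that it does not, together with a policy showing that the bound is nearly exact. The minimax regret $R^*(T)$ satisfies
$$T^{3/5}e^{c(\log T)^{1/3}}\;\le\;R^*(T)\;\le\;T^{3/5}e^{C(\log T)^{1/3}(\log\log T)^{2/3}}.$$
The table places this result among the known rates, omitting powers of $\log T$.

| | Locally concave | Not locally concave |
|---|---|---|
| No covariate | $T^{1/2}$ (Kleinberg and Leighton, 2003) | $T^{3/5}$ (Wang et al., 2021) |
| One covariate | $T^{3/5}$ (Chen and Gallego, 2021) | $T^{3/5}\exp((\log T)^{1/3+o(1)})$ (this paper) |

The extra factor comes from the time needed to pass information between segments. Customers from all segments arrive concurrently, and a price that works for one segment may belong to a decoy that ends nearby.

### 1.1. Literature Review

Contextual problems with continuous decisions and concave rewards are studied by Li, Chen and Hong (2019) and Akhavan et al. (2024). Gong et al. (2026) allow a multimodal revenue, with covariates entering through a linear index. Slivkins (2014) assumes only a Lipschitz reward. His rate for one covariate and one price is $T^{3/4}$, and his model allows the optimal price to jump.

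The closest work outside pricing concerns bandits that compete with Lipschitz policies. For scalar contexts and actions and Lipschitz losses, Cesa-Bianchi et al. (2017) obtain $\tilde O(T^{3/4})$ and note that they know of no matching lower bound. Krishnamurthy et al. (2020) recover that rate. For Lipschitz mean rewards, the context-free lower bound is $T^{2/3}$ (Kleinberg, 2005). In the stochastic problem with a Lipschitz mean reward and a Lipschitz optimal policy, we show that the answer is $T^{2/3}\exp((\log T)^{1/3+o(1)})$. We know of no earlier lower bound for this problem beyond $T^{2/3}$, or beyond $T^{3/5}$ in the smooth case.

We borrow several ideas. The TEST routine is a version of the non-uniform sampling that Andoni, Krauthgamer and Onak (2010) developed for edit distance. Local revenue bumps are standard in lower bounds (Rigollet and Zeevi, 2010). Our likelihood recursions follow the study of broadcasting on trees (Evans et al., 2000). In particular, Lemma 4 is an adaptive analogue of the decay of weak information proved by Janson and Mossel (2004). The picture in which each further range of scales doubles the time comes from long-range first-passage percolation (Chatterjee and Dey, 2016). The proofs use none of these results as a black box.

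## 2. Problem Formulation

In period $t=1,\dots,T$, the firm observes $X_t\in[0,1)$ and chooses $p_t\in[0,1]$. The choice may depend on $X_t$, the past, and private randomness. The customer buys with probability $d(X_t,p_t)$. Write $f(x,p)=p\,d(x,p)$ and $f^*(x)=\max_pf(x,p)$.

### 2.1. Regret

The regret of a policy $\pi$ is
$$R_\pi(T)=\sum_{t=1}^T\mathsf E\,[f^*(X_t)-f(X_t,p_t)].$$
We study $R^*(T)=\inf_\pi\sup R_\pi(T)$, where the supremum is over all instances satisfying the assumptions below.

### 2.2. Assumptions

Fix $\kappa\in[1,2]$ and $M\ge2$. The firm knows $\kappa$, $M$ and $T$.

**Assumption 1.** The covariates are i.i.d. with an arbitrary unknown distribution. Given $(X_t,p_t)$, the purchase decision is independent of the past.

**Assumption 2.** The revenue $f$ is $M$-Lipschitz in each argument.

**Assumption 3.** There is an $M$-Lipschitz function $p^*:[0,1)\to[0,1]$ such that
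$$f^*(x)-f(x,p)\le M|p-p^*(x)|^\kappa\quad\text{for all }x,p.$$

*Remark 1.* For $\kappa=2$, Assumption 3 keeps two consequences of Assumption 3 in Chen and Gallego (2021): the quadratic upper bound and the Lipschitz optimal price. It drops their quadratic lower bound and their conditions on the revenue averaged over bins. For $\kappa=1$, it adds to Assumption 2 only that an optimal price can be chosen to be Lipschitz.

Throughout, $\beta=(\kappa+1)/(2\kappa+1)$ and $T$ is sufficiently large. The positive constants $c,C$ depend at most on $\kappa,M$ and may change from line to line.

## 3. The Seed-and-Grow Algorithm

Both bounds rest on one discrete search problem. We introduce it first and then describe the Seed-and-Grow (SAG) policy.

### 3.1. Preliminary Concepts

Let $n=2^m$. A *cell* is a pair $(i,a)\in\{0,\dots,n-1\}^2$. We call $i$ its *site* and $a$ its *row*; they stand for a customer segment and a price. A *dyadic interval of level $l$* is a set $\{k2^l,\dots,(k+1)2^l-1\}$.

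**Definition 1.** A *box of level $l$ over $I$* is a product $I\times I'$ of dyadic intervals of level $l$. If $l\ge1$, it has four *children* of level $l-1$, two over each half of $I$. A *path* in a box of level $0$ is its only cell. A path in a larger box is the union of a path in a child over the left half and a path in a child over the right half.

A path has one cell over each site of $I$. It is the discrete form of a Lipschitz price curve.

In the search problem, each cell holds an unknown bit, and a *query* reads one bit. A *sweep* consists of at most one query at each site. A site is *solved* when a $1$ has been found there. The *density* of a path is the fraction of its cells that hold a $1$.

### 3.2. Intuition

A bit says whether a price improves on the price currently used for a segment. If many segments are badly priced, the optimal prices form a dense path. A sweep of random queries meets this path only a few times, and the algorithm tries to grow these seeds over larger and larger intervals.

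To limit the work, seeds compete in a tournament, and only one survives in each interval. To save time, a seed is evaluated by sampling across many levels at once.

### 3.3. Description of the Algorithm

The parameters are $m$, an integer $L$, a power of two $b$, and $\Delta=L\log_2b$. Every call below uses its own randomness and keeps its own count of solved sites. Calls over disjoint intervals run in parallel.

**SEARCH$(\mathcal L,\theta)$.** The input is a list $\mathcal L$ of boxes over a common interval $I$, and $\theta\in(0,1]$. The call *succeeds* if it solves at least $\theta|I|/2$ sites. It first deletes duplicates and replaces $\theta$ by $\max\{\theta,1/n\}$.

The routine is defined at levels $0,\Delta,2\Delta,\dots$ and finally $m$. At level $0$ it queries every listed cell. At a higher level it divides $I$ into *blocks*, the dyadic intervals of the preceding level in this sequence, and makes $m^5$ *passes*. Sites solved in earlier passes are treated as holding only zeros. In a pass, for each power of two $\sigma\in[\theta/8,1]$, it sets
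$$\xi=\frac{\theta}{16(m+1)\sigma}$$
and takes three steps.

1. *Seed.* For each block and each box in $\mathcal L$, draw $\lceil1/\xi\rceil$ independent uniform sub-boxes over that block. These are the block's *entries*. Number them from $0$.
2. *Identify.* In each block and for each binary digit, run SEARCH$(\cdot,\sigma)$ on the entries whose number has that digit equal to $1$. Read the successes as a binary number. The entry with this number is the block's *champion* (any entry, if there is no such number).
3. *Grow.* Merge dyadic intervals in pairs until $I$ is reached. At a merged interval $I'$, for each of its two champions, run DESCEND on the box over $I'$ that contains it. The champion whose call solves more sites becomes the champion of $I'$.

**DESCEND$(B)$.** This routine uses the current $\sigma$ and $\xi$. Write the number of blocks under $B$ as $b_0b^s$, with $s\ge0$ maximal subject to $b_0\ge b^{11}/\xi$. Take $s=0$ if this is impossible. Then $b_0<b^{12}/\xi$ and $s<L$.

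The sub-boxes of $B$ spanning $b_0b^{i-1}$ blocks are the *nodes of height $i$*. The interval of a node of height at least $2$ splits into $b$ equal *parts*, each lying under $b$ *subnodes*. For a node $A$ of height $1$, the parts are its $b_0$ blocks, and each has one subnode, called a *leaf*. A leaf has value $1$ if SEARCH$(\cdot,\sigma)$ succeeds on the $b_0$ sub-boxes of $A$ over that block, and value $0$ otherwise. Leaves are evaluated only on request, and the results are stored.

TEST$(A,t)$ accepts a leaf if its value is $1$. For a node $A$, it draws $N=\lceil m^5/t\rceil$ independent pairs, each consisting of a uniform part and a uniform $u\in[0,1]$. If $u\ge t/m$, it runs TEST$(\cdot,u)$ on every subnode over that part, and the pair *scores* if one is accepted. It accepts $A$ if at least $tN$ pairs score.

DESCEND starts at $B$ and moves down one height per stage. It tests every subnode of the current nodes at all thresholds $(1+1/m)^{-k}\in[\xi/m,1]$. In each part it keeps a subnode accepted at the highest threshold (any subnode, if none is accepted). On reaching height $1$, it evaluates all leaves of the retained nodes. It aborts if a stage requests more than $m^3+2$ leaves in some block.

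**The pricing policy.** Divide $[0,1)$ into $n$ equal bins, which serve as sites. Put $\delta=10Mm/n$ and $\varepsilon=M(2\delta)^\kappa$. Use the first $\lceil m^2n^{1+\kappa}\rceil$ periods to estimate the bin probabilities. Price arbitrarily in bins with estimate below $2n^{-1-\kappa}$. Group the others into classes with estimates in $[\mu,2\mu)$, where $\mu$ is a power of two.

The classes are handled separately and concurrently. Each bin holds an *incumbent* price, initially arbitrary, which is charged whenever no query is in progress. There is one phase for each $G=1,\frac12,\frac14,\dots$ with $G\ge16\varepsilon$. A phase repeats the following iteration $m^4$ times.

1. Draw $\rho$ uniformly from the powers of two in $[G/4,1]$, and $y$ uniformly from $[0,n/2)$. Row $a$ represents the price $\delta(a-y)$, clipped to $[0,1]$.
2. Set $\theta=G/(192m\mu\rho n)$. If $\theta\le1$, run SEARCH on the whole grid with this $\theta$. Bins outside the class hold only zeros.
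3. In each solved bin, replace the incumbent by a price that returned $1$.

To answer a query, alternate the queried price and the incumbent on $N_\rho=\lceil m^2/\rho^2\rceil$ pairs of customers in the bin. Track the cumulative revenue of the former minus that of the latter. Stop and return $0$ if it falls below $-N_\rho\rho$. Otherwise return $1$ exactly when it ends at or above $N_\rho\rho/2$. A query repeated within an iteration returns the stored answer. Each sweep is allotted $\lceil8N_\rho/\mu\rceil$ periods, and an unfinished query returns $0$.

### 3.4. Choice of Parameters

We take $m=\lceil(\log_2T)/(2\kappa+1)\rceil$ and $L=\lceil(m/\log m)^{1/3}\rceil$. We let $b$ be the smallest power of two that is at least $m^L$. The recursion then has depth $\lceil m/\Delta\rceil=O(L)$.

## 4. Regret Analysis: Upper Bound

**Theorem 1.** Under Assumptions 1–3,
$$R_{\rm SAG}(T)\le T^\beta\exp\big(C(\log T)^{1/3}(\log\log T)^{2/3}\big).$$

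The proof is in Appendix B.1. Its core is a guarantee for the search problem.

**Proposition 1.** On the whole grid, SEARCH uses at most $\mathcal K/\theta$ sweeps, where $\mathcal K=m^{O(L)}$. If some path has density at least $\theta$, it succeeds with probability at least $1-e^{-m^2}$.

Sampling through $L$ heights costs a factor $m^{O(L)}$ and covers about $L^2\log m$ levels. This factor only lengthens the lists passed to recursive calls, and it does not compound. Each layer of recursion multiplies the time by $m^{O(1)}$. Balancing $L$ against the depth $m/(L^2\log m)$ gives the cube root.

## 5. Regret Analysis: Lower Bound

We construct a random instance with uniform covariates. For a large $m$, to be chosen in the proof, put
$$n=2^m,\quad J=\lfloor m^{1/3}/100\rfloor,\quad\tau=2^J,\quad\eta=2^{-2J},\quad h=\frac1{(m+1)n}.$$

**Decoys.** Let $\nu_B$ be the law of the path in $B$ obtained by making every choice in Definition 1 with a fair coin. For every box $B$ of every level, independently draw a Poisson$(\eta)$ number of independent paths from $\nu_B$. These are the *decoys of $B$*. Draw one more path in the whole grid, the *planted path*. The *field* records the number of paths through each cell. A cell is *active* if this number is positive.

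**Covariates and prices.** A layout of level $0$ is an interval of length $h$. A layout of level $l$ consists of two layouts of level $l-1$ separated by a gap of length $2^lh$. Its total length is $(l+1)2^lh$. The layout of level $m$ therefore places $n$ sites $[x_i,x_i+h)$ in $[0,1)$. Row $a$ is the price interval $[\frac12+ah,\frac12+(a+1)h)$.

**Revenue.** Let $f_0(p)=p(1-p)$ for $p\le\frac12$ and $f_0(p)=\frac14$ for $p\ge\frac12$. Fix smooth functions $\chi,\varphi$ with compact support in $(0,1)$ such that $0\le\chi\le1$, $\chi=1$ on $[\frac14,\frac34]$, and $\max\varphi=-\min\varphi=1$. With independent fair signs $s_{ia}$ and a small absolute constant $c_0\le1/8$, define
$$f(x,p)=f_0(p)+c_0h^\kappa\sum_{(i,a)\text{ active}}s_{ia}\,\chi\Big(\frac{x-x_i}h\Big)\,\varphi\Big(\frac{p-1/2}h-a\Big).\tag{1}$$

**Proposition 2.** Every realization of (1) satisfies Assumptions 2 and 3, with a $1$-Lipschitz $p^*$. The demand takes values in $[0,1]$ and decreases in the price.

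Every active cell contains an optimal price, but decoys are too sparse to be of much direct use. They serve to mislead. A firm that has followed good prices across $2^l$ sites is most likely following a decoy of about that length, whatever $l$ is.

**Theorem 2.** For every policy $\pi$ and all large $T$, some instance of the form (1) has
$$R_\pi(T)\ge T^\beta\exp\big(c(\log T)^{1/3}\big).$$

We outline the argument and give the details in Appendix B.2. The horizon allows about $\tau$ queries per site. Suppose a path in a box of level $l$ cannot be detected within a given time. In twice that time, a policy can detect only those pieces of a longer path that it touched in the first half, and it chose them blindly. Blind observations lose their information within $O(J^2)$ further levels. Doubling the time therefore gains only $O(J^2)$ levels. The horizon contains $O(J)$ doublings, so the planted path remains undetected when $m$ is a large multiple of $J^3$.

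*Remark 2.* Ties between optimal prices are not the source of the difficulty. Multiplying the demand by $1-T^{-2}(p-p^*(x))^2$ makes $p^*(x)$ the unique maximizer and preserves the assumptions. It changes the law of the history by at most $1/T$ in total variation, and the regret by $O(1)$.

## 6. Future Research

The two theorems leave a factor $(\log\log T)^{2/3}$ inside the exponential. Both are asymptotic, and we have not optimized the constants. Our hard instances are also not designed to satisfy the conditions that Chen and Gallego impose on bin averages. It would be interesting to know whether those conditions, without the quadratic lower bound, restore a polylogarithmic factor.

# Appendix

## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $n=2^m$ | Number of sites and of rows |
| $L,b,\Delta$ | Parameters of SEARCH |
| $\sigma,\xi$ | Guesses for the density in a block and the fraction of such blocks |
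| $\tau=2^J$, $\eta=2^{-2J}$ | Query budget per site and decoy intensity |
| $\nu_B$ | Law of a random path in the box $B$ |
| $W_B,U_B$ | Unnormalized likelihood ratio of a planted path, and its mean |
| TV | Total variation distance |

## B. Proofs

### B.1. Upper Bound in Section 4

Given a path and $\sigma$, call a block *heavy* if the path has density at least $\sigma$ over it. Lemmas 1 and 2 are steps in an induction. They assume that SEARCH$(\cdot,\sigma)$ on a block succeeds with probability at least $1-e^{-m^2}$ whenever a listed box contains a path of density at least $\sigma$.

**Lemma 1.** Let $B$ be a box over $I'$ that contains a path for which a fraction $\zeta\ge\xi$ of the blocks are heavy. With probability at least $1-e^{-m}$, DESCEND$(B)$ solves at least $\zeta\sigma|I'|/4$ sites.

*Proof.* Fix in advance the randomness of all leaf evaluations. Define the value $V(A)$ of a node as the average, over its parts, of the largest value of a subnode over that part. Except with probability $ne^{-m^2}$, every heavy leaf along the path has value $1$, so $V(B)\ge\zeta$.

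*Accuracy.* Put $\alpha_i=(1+2/m)^i$. Call a test at height $i$ correct if it accepts when $V\ge\alpha_it$ and rejects when $V<t/\alpha_i$. Tests of leaves, at height $0$, are correct.

Suppose all subtests of a test are correct, and let $V'$ be the largest subnode value in the sampled part. A pair scores if $t/m\le u\le V'/\alpha_{i-1}$, and only if $u\le\alpha_{i-1}V'$. These two events have probabilities at least $V/\alpha_{i-1}-t/m$ and at most $\alpha_{i-1}V$. In the two cases of interest, these bounds are at least $(1+1/m)t$ and at most $t/(1+2/m)$, respectively. Since $tN\ge m^5$, the Chernoff bound shows that the relevant count falls on the wrong side of $tN$ with probability at most $e^{-cm^3}$.

All thresholds are at least $t_0=\xi m^{-L-1}$, and $\log(1/t_0)=O(m)$. Hence there are $e^{O(m^2)}$ tests. All are correct except with probability $e^{-cm^3}$.

*Load.* We use the following form of the Chernoff bound. A sum of independent variables in $[0,a]$ with total mean at most $\lambda$ exceeds $2\lambda+m^3a$ with probability at most $e^{-m^3}$.

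Within one stage, the *weight* of an interval is the sum of $1/t$ over the tests of nodes over it. The initial weights are at most $2bm^2/\xi$. Tests of total weight $w$ draw at most $2m^5w$ pairs. At heights above $1$, a pair adds at most $b/t_0$ to the weight of a given part, and at most $\log(1/t_0)$ in expectation. The weight of each part is therefore at most
$$4m^5\log(1/t_0)\,w+m^3b/t_0\le m^7w+m^4b^2/\xi.$$
After at most $L$ steps, all weights are at most $b^{10}/\xi$. At height $1$, each interval thus draws at most $b^{11}/\xi\le b_0$ pairs, uniformly among its $b_0$ blocks. Each block receives at most $m^3+2$ of them. By a union bound, DESCEND aborts with probability at most $e^{-cm^3}$.

*Descent.* Suppose all tests are correct. If the best subnode over a part has value $V'$, the retained one has value at least
$$\frac{V'}{\alpha_L^2(1+1/m)}-\frac\xi m.$$
Since $L^2=o(m)$, the retained nodes of height $1$ have average value at least $\zeta/2$. Each of their leaves of value $1$ solves at least a fraction $\sigma/2$ of its block. ∎

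**Lemma 2.** Suppose that, at the start of a pass, a listed box contains a path $\gamma$ of density at least $\theta/2$. With probability at least $1/(8m)$, the pass solves at least $c\theta|I|/m^2$ new sites.

*Proof.* Let there be $2^r$ blocks, where $1\le r\le\Delta<m$. Blocks of density below $\theta/4$ contribute at most $\theta/4$ to the density of $\gamma$. The others fall into at most $m+1$ ranges $[\sigma,2\sigma)$. Hence, for some $\sigma$ used in the pass, at least a fraction $2\xi$ of the blocks are heavy. Fix this $\sigma$.

Call a heavy block *regular* if every dyadic interval between it and $I$ has a heavy fraction of at least $\xi$. The other heavy blocks lie in disjoint maximal intervals with heavy fraction below $\xi$. So there are at least $\xi2^r$ regular blocks.

Let $z(I')$ be $\sigma/4$ times the number of sites in the regular blocks of $I'$. Let $Z$ be the minimum of $z(I)$ and the number of sites solved in the pass. Call $I'$ *productive* if one of the calls made at $I'$ in Step 2 or 3 solves at least $z(I')$ sites. At each level, the sum of $z(I')$ over productive intervals is at most $Z$. A uniformly chosen regular block therefore lies in some productive interval with probability at most $m\,\mathsf EZ/z(I)$.

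Suppose that $\mathsf EZ<z(I)/(4m)$. Consider an entry $e$ of a regular block that is drawn from the box containing $\gamma$. Let $E_e$ be the event that $e$ contains the restriction of $\gamma$ to the block. Then $\mathsf P(E_e)=2^{-r}$. Let $F_e$ be the event that one of the following occurs:

- In this block, a call in Step 2 that omits $e$ succeeds.
- At some merged interval $I'$ containing the block, the champion of the other half solves at least $z(I')$ sites.

The event $F_e$ does not involve the draw of $e$, so it is independent of $E_e$. It implies that the block lies in a productive interval. Hence the average of $\mathsf P(F_e)$ over these entries is at most $1/4$.

On $E_e\setminus F_e$, except with conditional probability $o(1)$, Step 2 selects $e$ and Lemma 1 makes $e$ win every match. The last call then solves at least $z(I)$ sites. The events that different entries win are disjoint, and there are at least $2^r$ entries under consideration. So $\mathsf P(Z=z(I))\ge1/2$, a contradiction.

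Thus $\mathsf EZ\ge z(I)/(4m)$. Since $Z\le z(I)$, we have $Z\ge z(I)/(8m)$ with probability at least $1/(8m)$. Finally, $z(I)\ge\sigma\xi|I|/4\ge c\theta|I|/m$. ∎

*Proof of Proposition 1.* We show by induction that SEARCH succeeds with probability at least $1-e^{-m^2}$ if a listed box contains a path of density at least $\theta$. Raising $\theta$ to $1/n$ is harmless, since a positive density is at least $1/n$. Level $0$ is immediate. At a higher level, the path keeps density at least $\theta/2$ until the call succeeds. By Lemma 2, $O(m^2)$ favorable passes suffice, and each pass is favorable with conditional probability at least $1/(8m)$. So $m^5$ passes fail with probability at most $e^{-m^2}$.

Next put $K=b^{12}$. We claim that at recursion depth $k$, a list of length $\Lambda$ takes at most $P^k(\Lambda+K)/\theta$ sweeps, for some $P=m^{O(1)}$. This holds for $k=0$. At depth $k+1$ we have $\Lambda\le n$ and $\theta\ge1/n$, so each block receives $m^{O(1)}$ recursive calls. Each has a list of length at most $2(\Lambda+K)/\xi$ and takes at most
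$$\frac{3P^k(\Lambda+K)}{\xi\sigma}=48(m+1)\,\frac{P^k(\Lambda+K)}\theta$$
sweeps. This proves the claim. The depth is $O(L)$ and $K=m^{O(L)}$. ∎

*Proof of Theorem 1.* The policy makes $n^{O(1)}$ queries and its phases last $n^{O(1)}$ periods. Events of probability $e^{-cm^2}$ are therefore negligible, even after a union bound. We let the phases finish even if they pass the horizon, which can only add regret. By the Chernoff bound and Hoeffding's maximal inequality, we may assume the following.

- The discarded bins have total probability at most $4n^{-\kappa}$. The bins of class $\mu$ have probabilities in $[\mu/2,4\mu]$.
- Every query finishes within its sweep.
- A query returns $1$ if its price improves the bin's mean revenue by at least $3\rho/4$. It returns $0$ if the improvement is at most $\rho/4$.

Within an iteration, the answers can be regarded as drawn in advance, independently of the randomness of SEARCH.

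*The optimal prices give a path.* Put $a(i)=\lfloor p^*(i/n)/\delta+y\rfloor$. The price of row $a(i)$ is within $2\delta$ of $p^*(x)$ throughout bin $i$, so it loses at most $\varepsilon$. Over a dyadic interval of level $l<m$, the numbers $p^*(i/n)/\delta$ vary by at most $2^l/(10m)$. The corresponding rows thus lie in a single dyadic interval of level $l$ with probability at least $1-1/(10m)$.

Call a site *tame* if this holds for all dyadic intervals containing it. The cells $(i,a(i))$ of the tame sites lie on one path. Each site is tame with probability at least $0.9$. So at least half of any fixed set of sites is tame with probability at least $0.8$.

*Each phase halves the loss.* The *gap* of a bin is the conditional expected loss of its incumbent. The *loss* of a class is the sum of its gaps weighted by the bin probabilities. It never increases.

Suppose that the loss exceeds $G/2$ during phase $G$. Gaps below $G/4$ contribute at most $G/4$, and $\rho$ has at most $3m$ possible values. So for some $\rho$, at least $G/(96m\mu\rho)=2\theta n$ bins have gaps in $[\rho,2\rho)$. Since $\varepsilon\le\rho/4$, their cells $(i,a(i))$ hold a $1$. With probability at least $c/m$, this $\rho$ is drawn, half of these bins are tame, and SEARCH succeeds. The loss then falls by at least
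$$\frac{\theta n}2\cdot\frac\mu2\cdot\frac\rho4\ge\frac{cG}m.$$
By induction, except with negligible probability, phase $G$ starts with loss at most $G$ and ends with loss at most $G/2$.

*The cost of a phase.* The cumulative difference in a query never falls below $-N_\rho\rho-1$. By optional stopping, a query costs $O(m^2/\rho)$ in expectation beyond the loss of the incumbent. A class has at most $1/\mu$ bins. During one sweep the incumbents cost $O(GN_\rho/\mu)$, and $G\le4\rho$. A sweep therefore costs $O(m^2/(\mu\rho))$ in total. An iteration has at most $\mathcal K/\theta$ sweeps and costs $O(m^3\mathcal Kn/G)$.

After its last phase, each of the $O(m)$ classes loses $O(\varepsilon)$ per period. Summing all terms,
$$R_{\rm SAG}(T)\le m^{O(1)}\big(\mathcal Kn^{1+\kappa}+Tn^{-\kappa}\big)\le m^{O(L)}T^\beta.\qquad∎$$

### B.2. Lower Bound in Section 5

*Proof of Proposition 2.* The first derivatives of the perturbation in (1) are $O(c_0)$, which gives Assumption 2. On $[\frac12,1]$ the baseline demand $1/(4p)$ lies in $[\frac14,\frac12]$ and has slope at most $-\frac14$. So the demand is valid and decreasing when $c_0$ is small.

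On site $i$, let $p^*$ be a fixed price in the planted cell at which $s_{ia}\varphi=1$. Suppose the smallest dyadic interval containing two sites has level $l$. Then the sites are at least $2^lh$ apart, and their prices differ by at most $2^lh$. Linear interpolation across the gaps gives a $1$-Lipschitz $p^*$. It is optimal everywhere, because every price in $[\frac12,1]$ is optimal in a gap.

The baseline loses at most $(p-p^*)^2$. The perturbation is maximal at $p^*$, has size $O(c_0h^\kappa)$, and has second price derivative $O(c_0h^{\kappa-2})$. It therefore loses $O(c_0)|p-p^*|^\kappa$. ∎

We first study noiseless queries to the field, and return to pricing at the end.

A *schedule* is a finite sequence of sites. At each entry, a *strategy* may query one cell over that site and read the field there. Strategies are adaptive, may randomize, and know the schedule. The *transcript* $H$ consists of the random seed, the queries and the answers.

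A schedule is *basic* if it has at most $\tau$ entries in each dyadic interval of level $4J$. A *$k$-schedule* is a concatenation of $2^k$ basic schedules. We always take $k\le4J$ and consider levels $l\ge4J$. A $k$-schedule then has at most $2^{k-3J}2^l\le\tau2^l$ entries in an interval of level $l$.

**Proposition 3.** For every strategy with a $4J$-schedule, the laws of the transcript with and without the planted path are within $2^{-J/2}$ in TV.

The induction requires a more general experiment. Fix a box $B$ and a set $Q$ of cells. Let the field in $B$ be generated by those decoys of $B$ and of its sub-boxes that avoid $Q$, and let the strategy query only cells of $B$. Expectations below refer to this experiment. Let $\ell_\gamma(H)$ be the likelihood ratio of the transcript when a path $\gamma$ is added to the field. Define
$$W_B=\sum_{\gamma\cap Q=\emptyset}\nu_B(\gamma)\,\ell_\gamma(H),\qquad U_B=\nu_B(\gamma\cap Q=\emptyset).$$
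To *plant* means to draw $\gamma\sim\nu_B$ and add it if it avoids $Q$. Planting changes the law of $H$ by
$$\mathrm{TV}=\tfrac12\,\mathsf E|W_B-U_B|.\tag{2}$$
Let $v(l,k)$ be the supremum of $\operatorname{Var}W_B$ over boxes of level $l$, sets $Q$, $k$-schedules and strategies.

We will repeatedly use one observation. Any other paths that are independent of the field in $B$ can be made part of the seed, since the strategy can add them to the answers itself.

**Lemma 3.** Let $B$ have level $l$, and let $\#_B$ be the number of queries in $B$.

(a) We have $\mathsf EW_B=U_B$, $\;\mathsf EW_B^3\le2^{6J}$, and $\operatorname{Var}W_B\le\eta^{-1}2^{-l}\,\mathsf E\#_B$.

(b) Let $W_{i1},W_{i2}$ be the variables of the two children over half $i$, for the strategies induced in them. These four variables are uncorrelated, and
$$W_B=\mathsf E[Y_1Y_2\mid H],\qquad Y_i=\tfrac12(W_{i1}+W_{i2}).\tag{3}$$

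*Proof.* (a) Let $N_B$ be the number of decoys of $B$ in the experiment. A Poisson variable $N$ with mean $\lambda$ satisfies $\mathsf E[NF(N)]=\lambda\mathsf EF(N+1)$. Applying this to the multiplicity of each path shows that $\ell_\gamma$ exists and that
$$W_B=\mathsf E[N_B\mid H]/\eta.$$
The first two claims follow, because $\mathsf EN_B^3\le1$.

For the variance, reveal in full every decoy through each queried cell. This can only increase the variance of the conditional mean of $N_B$. The unrevealed decoys remain Poisson on the paths that avoid all queried cells. Each query thus changes the conditional mean by a centered Poisson variable. Its variance is at most $\eta2^{-l}$, because a path from $\nu_B$ contains a given cell with probability $2^{-l}$. Summing over the queries gives the bound.

(b) Reveal the decoys of $B$ itself and subtract them from the answers. The fields in the four children are independent, and remain so given the history. Each $W_{ij}$ is a martingale that moves only when its child is queried, so the four are uncorrelated. The likelihood ratio of a path is the product of those of its two halves, and the path avoids $Q$ exactly when both halves do. Summing over paths gives $Y_1Y_2$. Forgetting the revealed decoys gives (3). ∎

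The next lemma shows that information which is already weak decays exponentially in the level.

**Lemma 4.** If $v(l,k)\le2^{-J}$, then $v(l',k)\le2^{1-a}$ for all $a\ge J$ and all $l'\ge l+24a$.

*Proof.* Write $v_l=v(l,k)$ and suppose $v_l\le1$. In a box of level $l+1$, put $A_i=Y_i-\mathsf EY_i$. Every strategy has $\mathsf EA_i^2\le v_l/2$. We claim that
$$\mathsf E[A_1^2A_2^2]\le v_l^2/4.$$
At a given point of the schedule, let $g_i$ be the largest conditional expectation of the final $A_i^2$ attainable from the current history in half $i$. An entry in one half does not increase that half's $g_i$ in expectation, and it leaves the other unchanged. So $g_1g_2$ is a supermartingale, which proves the claim.

Now write
$$Y_1Y_2-\mathsf EY_1\mathsf EY_2=\big(A_1\mathsf EY_2+A_2\mathsf EY_1\big)+A_1A_2.$$
The bracket has second moment at most $\frac14\sum_{i,j}\operatorname{Var}W_{ij}\le v_l$. By (3) and the Cauchy–Schwarz inequality,
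$$\operatorname{Var}W_B\le\tfrac14\sum_{i,j}\operatorname{Var}W_{ij}+2v_l^{3/2}.\tag{4}$$
In particular, $v_{l+1}\le v_l+2v_l^{3/2}$. Next iterate (4) through $r$ levels and apply Lemma 3(a) at level $l$. The sub-boxes share at most $\tau2^{l+r}$ queries, so
$$v_{l+r}\le2^{3J-r}+2\sum_{i<r}v_{l+i}^{3/2}.$$

Suppose $v_l\le2^{-a}$ with $a\ge J$, and take $r=\lceil5a\rceil$. As $J$ is large, the first bound gives $v_{l+i}\le2^{1-a}$ for all $i\le r$. The second then gives
$$v_{l+r}\le2^{-2a}+O(a2^{-3a/2})\le2^{-4a/3}.$$
Repeat this with the exponents $J,\frac43J,(\frac43)^2J,\dots$. Each step uses at most six times its exponent in levels. An exponent of at least $a$ is therefore reached within $24a$ levels, and the bound $2^{1-a}$ holds from then on. ∎

Put $j=1300J^2$. The next lemma will show that nonadaptive observations lose their information within $j$ levels.

**Lemma 5.** Consider a box $B$ and its sub-boxes in $j$ consecutive levels, the highest being that of $B$. Suppose each such box $A$ carries a random variable $W_A\ge0$ and a number $e_A\le2^{3J}$ with
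$$\mathsf EW_A\le1,\qquad\mathsf EW_A^3\le2^{6J},\qquad\operatorname{Var}W_A\le e_A.$$
Above the lowest level, suppose that $e_A=\frac12\sum_Ce_C$ over the children $C$, that the children's variables are independent, and that $W_A$ is a conditional expectation of $Y_1Y_2$ as in (3). Then $\operatorname{Var}W_B\le2^{-18J}$.

*Proof.* Let $\psi(z)=z\log z-z+1$. Choose $\lambda_A\in[0,1]$ so that $Z_A=\max\{W_A,\lambda_A\}$ has mean $1$, and put $\mathcal E_A=\mathsf E\psi(Z_A)$. Since $Z_A$ is a $1$-Lipschitz function of $W_A$,
$$\mathcal E_A\le\operatorname{Var}Z_A\le e_A.$$
Moreover, $Z_A$ minimizes $\mathsf E\psi(Z)$ among all $Z\ge W_A$ of mean $1$. Indeed, if $\lambda_A>0$, convexity gives
$$\psi(Z)-\psi(Z_A)\ge(Z-Z_A)\log Z_A\ge(Z-Z_A)\log\lambda_A,$$
and the last term has mean zero. If $\lambda_A=0$, then $Z=W_A$ is the only candidate.

Replace each $W_C$ in (3) by $Z_C$. The result dominates $W_A$ and has mean $1$. Conditioning decreases $\mathsf E\psi$, and $\mathsf E\psi$ is additive over products of independent variables of mean $1$. Hence
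$$\mathcal E_A\le\sum_{i=1}^2\mathsf E\,\psi\Big(\frac{Z_{i1}+Z_{i2}}2\Big).$$
Pinsker's inequality for two-point distributions gives
$$\psi\Big(\frac{z+z'}2\Big)\le\frac{\psi(z)+\psi(z')}2-\frac{(z-z')^2}{4(z+z')}.$$
The last fraction is convex in each argument. Apply Jensen's inequality in each argument in turn and average the two bounds to get
$$\mathcal E_A\le\frac12\sum_C\Big(\mathcal E_C-\frac14\,\mathsf E\frac{(Z_C-1)^2}{Z_C+1}\Big).\tag{5}$$

Let $\Gamma=2^{18J}$. For all $z\ge0$,
$$\psi(z)\le2\log\Gamma\,\Big(\frac{(z-1)^2}{z+1}+\frac{(z-1)^2}\Gamma\Big).$$
For $z\le1$ this follows from $\psi(z)\le(z-1)^2$. For $z>1$, start from $\psi(z)\le(z-1)\log z$. If $z\le\Gamma$, use that $(z+1)\log z/(z-1)$ is increasing. If $z>\Gamma$, use that $\log z/(z-1)$ is decreasing. Substituting in (5),
$$\mathcal E_A\le\frac12\sum_C\Big[\Big(1-\frac1{8\log\Gamma}\Big)\mathcal E_C+\frac{e_C}{4\Gamma}\Big].$$
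At $r$ levels above the lowest, it follows that
$$\mathcal E_A\le e_A\Big(e^{-r/(8\log\Gamma)}+\frac{2\log\Gamma}\Gamma\Big).$$
This is at most $2^{-14J}$ once $r\ge1250J^2\ge8\log^2\Gamma$.

At these levels, Pinsker's inequality gives $\mathsf E(W_A-1)^+\le2^{-7J}$. The third-moment bound and the Cauchy–Schwarz inequality give $\mathsf E[((W_A-1)^+)^2]\le2^{-J/2}$. Therefore $\mathsf EW_A^2\le1.1$. At each further level, independence yields
$$\operatorname{Var}W_A\le\operatorname{Var}(Y_1)\,\mathsf EY_2^2+(\mathsf EY_1)^2\operatorname{Var}(Y_2)\le\frac{1.1}4\sum_C\operatorname{Var}W_C.$$
So a bound $\operatorname{Var}W\le\lambda e$ at one level gives the bound $0.55\lambda e$ at the next. More than $30J$ levels remain, and $0.55^{30J}2^{3J}\le2^{-18J}$. ∎

We can now double the length of the schedule.

**Lemma 6.** If $k<4J$ and $v(l,k)\le2^{1-6j}$, then $v(l+j,k+1)\le2^{-J}$.

*Proof.* Fix a box $B$ of level $l+j$, a set $Q$, and a strategy whose schedule consists of two $k$-schedules. Put $\epsilon=\sqrt{v(l,k)}$. We compare the experiments with and without planting.

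Call a decoy *short* if its box has level at most $l$. The other decoys and the planted path are *long*. Cut the long paths into *pieces* in the $4^j$ sub-boxes $C$ of level $l$, and let $G_C$ be the number of pieces in $C$. Given $G=(G_C)$, the pieces are independent, and those in $C$ have law $\nu_C$ conditioned to avoid $Q$. In both experiments,
$$\mathsf EG_C\le U_C\Big(2^{-j}+\eta\sum_{r\ge1}2^{-r}\Big)\le U_C.\tag{6}$$
Boxes with $U_C=0$ have no pieces and are ignored.

Let $H_1$ be the transcript of the first half, and $S$ the set of cells queried in it. A path or piece is *hit* if it meets $S$. Let $D_C$ be the number of hit pieces in $C$, and put $D=(D_C)$.

*Step 1: the final transcript can almost be generated from $(H_1,D)$.* Condition on $G$, $H_1$, the hit pieces and the hit short decoys. The remaining short decoys are Poisson on the paths avoiding $Q\cup S$. The remaining pieces are independent and conditioned to avoid $Q\cup S$. Write $U'_C=\nu_C(\gamma\cap(Q\cup S)=\emptyset)$.

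Before the second half, delete the unhit pieces one at a time. When deleting a piece in $C$, treat everything except that piece and the unhit short decoys in $C$ as part of the seed. The definition of $v(l,k)$, applied with the set $Q\cup S$, bounds the change in TV by $\epsilon/U'_C$.

On the event that a given piece is unhit, the first half runs as it would without that piece. In the run without it, the piece avoids $S$ with conditional probability $U'_C/U_C$. Hence
$$\mathsf E\big[\mathbf 1\{\text{the piece is unhit}\}/U'_C\;\big|\;G\big]\le1/U_C.$$
By (6), all deletions together cost at most $4^j\epsilon$.

After the deletions, the final transcript is determined by $H_1$, the short decoys and the hit pieces. Their joint likelihood depends on $G$ only through the factor
$$\prod_C\binom{G_C}{D_C}(U'_C)^{G_C-D_C}\,U_C^{-G_C},$$
which is a function of $(G,H_1,D)$. So the conditional law of the final transcript given $(H_1,D)$ is the same in both experiments.

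*Step 2: the first half is almost blind.* Make the pieces invisible one at a time. An invisible piece does not affect the answers, but it still counts in $D$ if it is hit. For a piece in $C$, put the other pieces and the short decoys outside $C$ into the seed. The law of this enlarged transcript changes by at most $\epsilon/U_C$ in TV.

Recording also whether the piece is hit does not increase this distance. Indeed, the two joint laws agree on the event that it is unhit, so their whole difference lies on the event that it is hit. By (6), making all pieces invisible changes the law of $(H_1,D)$ by at most $4^j\epsilon$.

*Step 3: blind observations carry little information.* With all pieces invisible, $H_1$ is independent of the long paths and has the same law in both experiments. Condition on it, so that $S$ is fixed.

For a box $A\subseteq B$ of level $l(A)>l$, consider the counts $(D_C)_{C\subseteq A}$ produced only by the long decoys of $A$ and its sub-boxes. Define $W'_A$ as we defined $W_A$, with these counts in place of the transcript. The proof of Lemma 3 applies to these observations. It gives the mean and third-moment bounds, the recursion (3), and
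$$\operatorname{Var}W'_A\le\eta^{-1}\nu_A(\gamma\cap S\ne\emptyset)\le e_A,\qquad e_A:=\eta^{-1}2^{-l(A)}|S\cap A|\le2^{3J}.$$
The variables of different children use different decoys and are independent. Lemma 5 and (2) show that planting changes the law of $D$ by at most $2^{-9J-1}$.

Steps 1 and 2 are each used in both experiments. Altogether,
$$\tfrac12\,\mathsf E|W_B-U_B|\le4\cdot4^j\epsilon+2^{-9J-1}\le2^{-9J}.$$
Also $\mathsf E|W_B-U_B|^3\le2^{6J+1}$. By the Cauchy–Schwarz inequality, $\operatorname{Var}W_B\le2^{1-3J/2}\le2^{-J}$. ∎

*Proof of Proposition 3.* Lemma 3(a) gives $v(4J,0)\le2^{-3J}/\eta=2^{-J}$. By Lemma 4 with $a=6j$ and Lemma 6,
$$v(l,k)\le2^{-J}\quad\Longrightarrow\quad v(l+145j,k+1)\le2^{-J}.$$
Apply this $4J$ times, and then apply Lemma 4 with $a=J$. Since $28J+580jJ\le10^6J^3\le m$, we obtain $v(m,4J)\le2^{1-J}$. Now use (2) with $Q=\emptyset$. ∎

It remains to convert purchase observations into queries. Put $q=h^{2\kappa}$, and *mark* each period independently with probability $q$.

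**Lemma 7.** Every pricing policy can be simulated by reading the field only in marked periods, and only at the cell containing $(X_t,p_t)$, if there is one. For every field, the simulated history has the same law as the history under (1) with random signs. The mark of period $t$ is independent of the field and of $(X_t,p_t)$.

*Proof.* Consider an active cell with sign $s$. Relative to the baseline demand, its $i$th observation has likelihood ratio $1+sz_i$, where $|z_i|\le8c_0h^\kappa\le\sqrt q$. After $r$ observations, the likelihood ratio averaged over the sign is
$$\ell_r=\frac12\sum_{s=\pm1}\prod_{i\le r}(1+sz_i)\ge\prod_{i\le r}\sqrt{1-z_i^2}\ge(1-q)^r=:a_r.$$

In a marked period, query the current cell before generating the purchase outcome. If no cell is visited, or the cell is not known to be active, draw the outcome from the baseline demand. If it is known to be active, multiply the baseline probability of each outcome of its $(r+1)$st visit by
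$$\frac{\ell_{r+1}-a_{r+1}}{\ell_r-a_{r+1}}.$$
These factors are nonnegative and have baseline mean $1$, so they define a distribution.

Fix a history and sum over the marks. We claim that, relative to the baseline, an active cell contributes weight $a_r$ on the event that it has not been queried, and weight $\ell_r-a_r$ on the complement. This holds for $r=0$. At the next visit, the mark moves weight $qa_r$ from the first event to the second. The weights become $a_{r+1}$ and $\ell_r-a_{r+1}$, and the factor above turns the latter into $\ell_{r+1}-a_{r+1}$. This proves the claim.

The total weight of the cell is thus $\ell_r$. Different cells use different marks, so their weights multiply, as the true likelihood ratios do. Finally, $(X_t,p_t)$ is generated before the mark of period $t$ is used. ∎

*Proof of Theorem 2.* Define
$$T_m=2^{4J}\big\lfloor2^{-3J-1}/(qh)\big\rfloor,$$
so that $\tau/4\le qhT_m\le\tau/2$. Choose the largest $m$ with $T_m\le T$. Since $T_{m+1}\le CT_m$, we have
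$$T_m\ge cT,\qquad m=\Theta(\log T),\qquad h\ge c(\tau/T)^{1/(2\kappa+1)}.$$
We count regret only in the first $T_m$ periods, divided into $2^{4J}$ equal windows.

The sites visited in marked periods form a schedule that is independent of the field. In each window, a dyadic interval of level $4J$ has at most $\tau/2$ entries in expectation. Over all windows, each site also has at most $\tau/2$ entries in expectation. By the Chernoff bound, the schedule is a $4J$-schedule with at most $\tau$ entries per site, except with probability $2^{O(m)}e^{-\tau/6}=o(1/T_m)$.

Fix such a schedule. By Lemma 7, the policy defines a strategy for it. Suppose first that the planted path is absent. A query meets in expectation at most $\eta2^{-l}$ previously unhit decoys of level $l$, and each of them covers $2^l$ sites. There are at most $n\tau$ queries. So the expected number of sites with a positive answer is at most $(m+1)\eta\tau n$. With the planted path, Proposition 3 bounds this number by
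$$n\big((m+1)2^{-J}+2^{-J/2}\big)=o(n).$$
The expected number of positive answers is therefore $o(n\tau)$, also after including the exceptional schedules.

Each period is marked independently of whether $(X_t,p_t)$ lies in an active cell. Hence the expected number of periods in which it does is
$$o(n\tau/q)=o(T_mnh).$$
On the other hand, $X_t$ falls in the middle half of a site in $T_mnh/2$ periods on average. In such a period, any price outside the active cells loses at least $c_0h^\kappa$. Averaged over the random instance, the regret is at least
$$\frac{c_0h^\kappa T_m}{4(m+1)}\ge\frac cm\,T^\beta\,\tau^{\kappa/(2\kappa+1)}\ge T^\beta\exp\big(c(\log T)^{1/3}\big).$$
Some realization of (1) has at least this regret, and it is admissible by Proposition 2. ∎
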